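# A Short Proof of the Optimality of Thompson Sampling with Noninformative Priors in Uniform and Gaussian Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

When both the mean and the scale of the rewards are unknown, the optimality of Thompson sampling (TS) depends on its prior. For the priors $\sigma^{-k}$, Lee, Chiang and Sugiyama showed that TS is asymptotically optimal in uniform bandits if $k<1$. They also showed that a truncated variant, TS-T, is optimal in uniform and Gaussian bandits under the reference and Jeffreys priors. We give one short proof of these results, with finite-time bounds. The proof compares the optimal arm with an arm whose mean equals the threshold used in the analysis. For that arm, the standardized estimation error follows the standardized posterior of the prior $\sigma^{-1}$, and the difficult regret term becomes an elementary one-dimensional integral. The argument improves the constants for TS, extends the Gaussian result to every $k$, and corrects a constant in the uniform TS-T bound.

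## 1 Introduction

In a stochastic multi-armed bandit problem, an agent repeatedly chooses one of several unknown distributions and receives a sample from it. Lai and Robbins (1985) and Burnetas and Katehakis (1996) determined the smallest logarithmic rate at which its regret can grow. Thompson sampling (Thompson, 1933) draws a mean from the posterior of each arm and plays the largest draw. It attains this rate in many models.

In multiparameter models, this depends on the prior. Honda and Takemura (2014) discovered the dependence for Gaussian rewards. Lee et al. (2023) found it for Pareto rewards and used truncation to restore optimality. Lee, Chiang and Sugiyama (2024), cited below as LCS, analyzed uniform rewards with unknown support and proposed TS-T for the uniform and Gaussian models.

The difficult step in these analyses is to bound $\mathbb E[1/p]$, where $p$ is the posterior probability that the mean of the optimal arm exceeds a threshold. For uniform rewards, LCS integrate over the joint posterior and then over two order statistics, separately for TS and TS-T. For Gaussian rewards, they combine several lemmas of Honda and Takemura with Bessel and confluent hypergeometric functions, inductions, and tabulated values. Baudry et al. (2023) give a simpler general recipe, but apply it to a version of TS with a different selection rule. This leaves a natural question:

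> Can $\mathbb E[1/p]$ be bounded for the original policies without integrating over the joint law of the sufficient statistics?

We answer it by moving the mean of the optimal arm to the threshold. This is done by conditioning in the uniform model and by a change of measure in the Gaussian model. Table 1 compares the resulting bounds with those of LCS.

| Model | Policy | Prior | LCS | Here | Comparison |
|---|---|---|---|---|---|
| Uniform | TS | $k<1$ | Thm. 1 | Thm. 1 | smaller constants |
| Uniform | TS (lower bound) | $k\ge1$ | Thm. 2 | Thm. 2 | same rates; both arms may be unknown |
| Uniform | TS-T | all $k$ | Thm. 4 | Thm. 3 | same leading term; remainder amended for $k\le1$ |
| Gaussian | TS-T | $k\le2$ | Thm. 5 | Thm. 4 | remainder $O(\epsilon^{-4})$; optimality extended to all $k$ |

*Table 1: The results of LCS and their counterparts in this paper.*

Our contributions are as follows.

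- We prove the three optimality theorems together (Appendices A and B). The proof imports no lemma from the bandit literature.
- We handle truncation without splitting on whether it is active. It only limits the range of an integral or supplies a decaying factor.
- We derive the suboptimality theorem from the same calculation (Appendix C).

**Relation to earlier arguments.** The regret decomposition is that of Agrawal and Goyal (2017) and Honda and Takemura (2014), also used by LCS. Identity (7) below was computed by Cowan and Katehakis (2015), by integration, for an upper-confidence-bound policy. We prove it by conditioning and apply it to TS. The Gaussian lower tail bound in (3) is essentially due to Honda and Takemura. So is the likelihood-ratio bound (9), apart from its cross term, which they discard and we use to handle truncation. The exact probability matching of the prior $\sigma^{-1}$ is classical (Datta and Mukerjee, 2004). LCS mention it but do not use it in their proofs.

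## 2 Preliminaries

### 2.1 Problem Formulation

There are $K$ arms with independent rewards $x_{i,1},x_{i,2},\dots$. In the *uniform model*, the rewards of arm $i$ are uniform on $[\mu_i-\sigma_i/2,\mu_i+\sigma_i/2]$. In the *Gaussian model*, they follow $\mathcal N(\mu_i,\sigma_i^2)$. Arm 1 is the unique optimal arm. We write $\Delta_i=\mu_1-\mu_i$ and $\Delta_{\max}=\max_i\Delta_i$.

Let $j(t)$ be the arm played in round $t$, and let $N_i(t)$ count the plays of arm $i$ before that round. The regret is $\mathrm{Reg}(T)=\sum_{t\le T}\Delta_{j(t)}$.

To treat the models together, define
$$
\phi(u)=1+2|u|\quad\text{(uniform)},\qquad \phi(u)=\sqrt{1+u^2}\quad\text{(Gaussian)}.
$$
A policy is *asymptotically optimal* if, on every instance,
$$
\limsup_{T\to\infty}\frac{\mathbb E[\mathrm{Reg}(T)]}{\log T}\le\sum_{i=2}^K\frac{\Delta_i}{\log\phi(\Delta_i/\sigma_i)}. \tag{1}
$$
The right side is the Burnetas–Katehakis lower bound in these models (Cowan and Katehakis, 2015; Honda and Takemura, 2014).

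## 3 Thompson Sampling and the Choice of Priors

We use the priors $\sigma^{-k}\,d\mu\,d\sigma$. In the terminology of LCS, $k=0,1,2$ give the uniform, reference and Jeffreys priors.

### 3.1 Thompson Sampling with and without Truncation

Let $\hat\mu_{i,n}$ and $\hat\sigma_{i,n}$ be the maximum likelihood estimates from the first $n$ rewards of arm $i$. In the uniform model they are the midrange and the range. In the Gaussian model, $\hat\mu_{i,n}$ is the sample mean and $\hat\sigma_{i,n}^2=\frac1n\sum_{s\le n}(x_{i,s}-\hat\mu_{i,n})^2$.

TS first plays each arm $n_0=\max(2,3-\lceil k\rceil)$ times. In each later round it draws independent means $\tilde\mu_i(t)$ from the posteriors and plays the largest. TS-T replaces $\hat\sigma_{i,n}$ in the posterior by
$$
\bar\sigma_{i,n}=\max(\hat\sigma_{i,n},s_n),\qquad s_n=1/n\ \ \text{(uniform)},\qquad s_n=1/\sqrt n\ \ \text{(Gaussian)}.
$$
TS is the case $s_n=0$.

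### 3.2 Analytical Expressions of the Posteriors

Throughout, $m=n+k-2$, which is positive for $n\ge n_0$. Define the symmetric probability density $f_m$ and its tail by
$$
f_m(u)=c_m\phi(u)^{-m-1},\qquad F_m(v)=\int_v^\infty f_m(u)\,du.
$$
In both models and under both policies, an arm observed $n$ times draws
$$
\tilde\mu_i=\hat\mu_{i,n}+\bar\sigma_{i,n}Z,\qquad Z\sim f_m. \tag{2}
$$
For $v\ge0$,
$$
F_m(v)=\tfrac12\phi(v)^{-m}\quad\text{(uniform)},\qquad
\tfrac{c_m}{m}\phi(v)^{-m}\le F_m(v)\le\tfrac12\phi(v)^{-m}\quad\text{(Gaussian)}. \tag{3}
$$
Appendix A derives both formulas.

## 4 Main Results

The proofs are in the appendix. The upper bounds hold for every $T\ge1$ and every $\epsilon\in(0,\min_{i\ne1}\Delta_i/2)$. We put $\kappa=\max(\frac52,\frac72-k)$. In the theorems, $O(\cdot)$ refers to $\epsilon\to0$ with $k$ and $\sigma_1$ fixed, and hides no dependence on $T$ or on the other arms.

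**Theorem 1.** *In the uniform model, TS with $k<1$ satisfies*
$$
\mathbb E[\mathrm{Reg}(T)]\le\sum_{i=2}^K\Delta_i\left(\frac{\log T}{\log\left(1+\frac{2\Delta_i-4\epsilon}{\sigma_i}\right)}+\frac{\sigma_i}{\epsilon}+\frac72-k\right)
+\Delta_{\max}\left(1+\frac{3\sigma_1}{2\epsilon}+\frac{\sigma_1^2}{9(1-k)\epsilon^2}\right).
$$

Each term is at most the corresponding term in Theorem 1 of LCS. Letting $T\to\infty$ and then $\epsilon\to0$ gives (1), here and in Theorems 3 and 4. The next result shows that TS needs $k<1$.

**Theorem 2.** *Consider TS with $k\ge1$ on two uniform arms. Let $a_1=\mu_1-\sigma_1/2$, $y\in(a_1,\mu_1)$ and $\rho=2(y-a_1)/\sigma_1$. Suppose either that arm 2 is known, with $\tilde\mu_2(t)=\mu_2\ge y$, or that it is sampled by TS and $\mu_2-\sigma_2\ge y$. Then*
$$
\mathbb E[\mathrm{Reg}(T)]\ge\frac{\Delta_2\rho^2}{8}\sum_{q=1}^{T-4}q^{-1/k}.
$$

The sum has order $\log T$ for $k=1$ and $T^{(k-1)/k}$ for $k>1$, the rates in Theorem 2 of LCS. If $\sigma_2\to0$ with $\mu_2$ and $y$ fixed, the coefficient is unchanged while the right side of (1) tends to zero. Hence TS is suboptimal. We have dropped their assumption of a common left endpoint, which ties $\mu_2$ to $\sigma_2$ (see Appendix D.3).

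Truncation removes the restriction on $k$.

**Theorem 3.** *In the uniform model, TS-T with any $k\in\mathbb R$ satisfies*
$$
\mathbb E[\mathrm{Reg}(T)]\le\sum_{i=2}^K\Delta_i\left(\frac{\log T}{\log\left(1+\frac{2\Delta_i-4\epsilon}{\sigma_i}\right)}+\frac{\sigma_i}{\epsilon}+\frac1{\sigma_i}+\kappa\right)
+\Delta_{\max}\left(1+\frac{3\sigma_1}{2\epsilon}+\frac1{\sigma_1}+C_{\mathrm U}\right),
$$
*where*
$$
C_{\mathrm U}=\frac{\sigma_1^2}{9(1-k)\epsilon^2}\ \ (k<1),\qquad
C_{\mathrm U}=O\!\left(\frac{\sigma_1^2}{\epsilon^2}\log\frac{\sigma_1^2}{\epsilon}\right)\ \ (k=1),\qquad
C_{\mathrm U}=O\!\left(\frac{\sigma_1^{2k}}{\epsilon^{k+1}}\right)\ \ (k>1).
$$

For $k>1$, this implies Theorem 4 of LCS. For $k\le1$, the remainder differs from theirs in two ways. Neither affects optimality, and Appendix D treats both.

- For $k<1$, their explicit constant has no factor $1/(1-k)$, and the stated bound is false for $k$ near 1. We recover it verbatim for $k\le0$, and with that factor restored for $0<k<1$.
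- For $k=1$, their remainder has no factor $\log(1/\epsilon)$, although their proof produces one. We remove this factor only with a constant that depends on the whole instance.

**Theorem 4.** *In the Gaussian model, TS-T with any $k\in\mathbb R$ satisfies*
$$
\mathbb E[\mathrm{Reg}(T)]\le\sum_{i=2}^K\Delta_i\left(\frac{\log T}{\frac12\log\left(1+\frac{(\Delta_i-2\epsilon)^2}{\sigma_i^2+\epsilon}\right)}+\frac1{\sigma_i^2}+\kappa+\frac{2\sigma_i^2+2\sigma_i^4}{\epsilon^2}+\frac{4\sigma_i^2}{3\epsilon}\right)+\Delta_{\max}C_{\mathrm G},
$$
*where $C_{\mathrm G}=O\big((\sigma_1/\epsilon)^{\max(4,k+2)}\big)$.*

This implies Theorem 5 of LCS, which assumes $k\le2$. In that range $\kappa\le3-k+\frac32$, and with $x=\epsilon/\sigma_i^2$,
$$
\frac32+\frac2{x^2}+\frac4{3x}\le\frac2{x^2}+\frac2x+1+\frac x3\le\frac{2e^x}{x^2}.
$$
So each summand is at most theirs. For $1\le k\le2$, the exponent of the remainder falls from $4+\lceil k\rceil$ to $4$.

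## 5 Conclusion

Once the mean of the optimal arm is moved to the threshold, its standardized estimation error has density proportional to $\phi^{-n}$. The waiting time for a posterior draw above the threshold grows like $\phi^{n+k-2}$. The product is $\phi^{k-2}$, which is integrable exactly when $k<1$, and truncation suppresses its tail when $k\ge1$. This explains why the reference prior is the boundary case in both models.

## A Derivation of the Posteriors

Put $u=(\mu-\hat\mu)/\hat\sigma$. The likelihood is proportional to
$$
\sigma^{-n}\mathbf 1[\sigma\ge\hat\sigma\phi(u)]\quad\text{(uniform)},\qquad
\sigma^{-n}e^{-n\hat\sigma^2\phi(u)^2/(2\sigma^2)}\quad\text{(Gaussian)}.
$$
Integrate against $\sigma^{-k}d\sigma$ and rescale $\sigma$ by $\hat\sigma\phi(u)$. The result is proportional to $\phi(u)^{1-n-k}$, which proves (2).

The uniform case of (3) follows by direct integration. In the Gaussian case, the substitution $\phi(u)=z\phi(v)$ gives
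$$
\phi(v)^mF_m(v)=c_m\int_1^\infty\frac{z^{-m-1}\,dz}{\sqrt{1-(z\phi(v))^{-2}}}.
$$
The right side decreases from $F_m(0)=1/2$ to $c_m/m$ as $v$ goes from $0$ to $\infty$. This proves (3).

## B Proofs of the Optimality of TS and TS-T

### B.1 Proof Outline of Theorems 1, 3 and 4

Let $\tau_i=\sigma_i$ in the uniform model and $\tau_i=\sqrt{\sigma_i^2+\epsilon}$ in the Gaussian model. Set
$$
y=\mu_1-\frac{3\epsilon}2,\qquad d_i=\log\phi\!\left(\frac{\Delta_i-2\epsilon}{\tau_i}\right),\qquad
V_{i,n}=\frac{y-\hat\mu_{i,n}}{\bar\sigma_{i,n}},\qquad p_{i,n}=F_m(V_{i,n}).
$$
By (2), $p_{i,n}$ is the probability that a draw from arm $i$ reaches the threshold $y$. Define the events
$$
\mathcal E_{1,n}=\{\hat\mu_{1,n}\ge\mu_1-\epsilon/2,\ \bar\sigma_{1,n}\le\tau_1\},\qquad
\mathcal E_{i,n}=\{\hat\mu_{i,n}\le\mu_i+\epsilon/2,\ \bar\sigma_{i,n}\le\tau_i\}\quad(i\ne1),
$$
and the quantities
$$
b_i=\sum_{n\ge n_0}\mathbb P(\mathcal E_{i,n}^c),\qquad
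h_n=\mathbb E\!\left[\frac{\mathbf 1[V_{1,n}>0]}{p_{1,n}}\right],\qquad H=\sum_{n\ge n_0}h_n.
$$

**Lemma 5.** *In both models and under both policies,*
$$
\mathbb E[\mathrm{Reg}(T)]\le\sum_{i=2}^K\Delta_i\left(\frac{\log T}{d_i}+\kappa+b_i\right)+\Delta_{\max}\left(1+\frac1{\phi(\epsilon/\tau_1)-1}+b_1+H\right). \tag{4}
$$

**Lemma 6.** *Let $\iota=0$ for TS and $\iota=1$ for TS-T. For every arm $i$,*
$$
b_i\le\frac{\sigma_i}\epsilon+\frac\iota{\sigma_i}\quad\text{(uniform)},\qquad
b_i\le\frac{2\sigma_i^2+2\sigma_i^4}{\epsilon^2}+\frac{4\sigma_i^2}{3\epsilon}+\frac\iota{\sigma_i^2}\quad\text{(Gaussian)}.
$$

**Lemma 7.** *In the uniform model, $H\le C_{\mathrm U}$ for TS with $k<1$ and for TS-T with any $k$.*

**Lemma 8.** *In the Gaussian model, $H=O\big((\sigma_1/\epsilon)^{\max(4,k+2)}\big)$ for TS-T with any $k$.*

The term $1/(\phi(\epsilon/\tau_1)-1)$ equals $\sigma_1/(2\epsilon)$ in the uniform model and is $O(\epsilon^{-2})$ in the Gaussian model. Substituting Lemmas 6–8 into (4) therefore proves the three theorems.

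### B.2 Proof of Lemma 5

Generate all rewards in advance. Let $\mathcal F_t$ be generated by these rewards and the draws made before round $t$.

*Plays of a suboptimal arm.* Let $\ell_i=\max(n_0,\,2-k+\log T/d_i)$. A play of arm $i\ne1$ with $N_i(t)=n$ falls into one of four classes.

1. $n<\ell_i$. There are at most $\lceil\ell_i\rceil\le\log T/d_i+\kappa-\frac12$ such plays.
2. $n\ge\ell_i$ and $\mathcal E_{i,n}$ fails. Each $n$ contributes at most one play, so the expected number is at most $b_i$.
3. $n\ge\ell_i$, $\mathcal E_{i,n}$ holds, and $\tilde\mu_i(t)\ge y$. Here $V_{i,n}\ge(\Delta_i-2\epsilon)/\tau_i$, so (3) gives $p_{i,n}\le\frac12e^{-md_i}\le\frac1{2T}$. The expected number is at most $\frac12$.
4. The round is after initialization and all $K$ draws are below $y$.

The first three classes give the sum over $i$ in (4).

*Rounds in which every draw is low.* Let $B_n$ count the plays in class 4, over all $i\ne1$, made while $N_1(t)=n$. Write $p=p_{1,n}$. On $\{N_1(t)=n\}$, independence of the draws gives
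$$
\mathbb P\Big(\max_i\tilde\mu_i(t)<y\,\Big|\,\mathcal F_t\Big)
=\frac{1-p}p\,\mathbb P\Big(\tilde\mu_1(t)\ge y>\max_{i\ne1}\tilde\mu_i(t)\,\Big|\,\mathcal F_t\Big)
\le\frac{1-p}p\,\mathbb P(j(t)=1\mid\mathcal F_t).
$$
The event $\{j(t)=1,\ N_1(t)=n\}$ occurs for at most one $t$. Summing over $t$ yields
$$
\mathbb E[B_n\mid\text{rewards}]\le\frac{1-p_{1,n}}{p_{1,n}}. \tag{5}
$$

The events $\{V_{1,n}>0\}$ therefore contribute at most $H$ to $\sum_n\mathbb E B_n$.

If $V_{1,n}\le0$, then $p\ge\frac12$. By symmetry and (3), the right side of (5) is then at most $\phi(V_{1,n})^{-m}\le1$. On $\mathcal E_{1,n}$ we also have $V_{1,n}\le-\epsilon/\tau_1$. Since $m\ge n-n_0$, the events $\{V_{1,n}\le0\}$ contribute at most
$$
b_1+\sum_{q\ge0}\phi(\epsilon/\tau_1)^{-q}=b_1+1+\frac1{\phi(\epsilon/\tau_1)-1}. \tag{6}
$$
Each play in class 4 costs at most $\Delta_{\max}$, which proves (4). ∎

### B.3 Proof of Lemma 6

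By symmetry it suffices to treat $i\ne1$. The floor $s_n$ exceeds $\tau_i$ for at most $\iota/\sigma_i$ values of $n$ in the uniform model, and at most $\iota/\sigma_i^2$ values in the Gaussian model. It remains to bound the deviations of $\hat\mu_{i,n}$ and $\hat\sigma_{i,n}$.

*Uniform bandits.* The range never exceeds $\sigma_i$. If $\hat\mu_{i,n}>\mu_i+\epsilon/2$, no reward lies within $\epsilon$ of the left endpoint. This has probability $(1-\epsilon/\sigma_i)_+^n$, which sums to at most $\sigma_i/\epsilon$.

*Gaussian bandits.* For a standard normal $G$, the deviations of the mean contribute
$$
\sum_{n\ge1}\mathbb P\!\left(G>\frac{\sqrt n\,\epsilon}{2\sigma_i}\right)\le\frac{4\sigma_i^2}{\epsilon^2}\mathbb E[G_+^2]=\frac{2\sigma_i^2}{\epsilon^2}.
$$
For the scale, let $Y=n\hat\sigma_{i,n}^2/\sigma_i^2\sim\chi^2_{n-1}$, $x=\epsilon/\sigma_i^2$ and $g=x-\log(1+x)$. The median of a gamma law is below its mean (Chen and Rubin, 1986), so $\mathbb P(Y>n)\le\frac12$. Rescaling the density of $Y$ by $1+x$ gives
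$$
\mathbb P\big(Y>n(1+x)\big)=(1+x)^{\frac{n-1}2}\,\mathbb E\big[e^{-xY/2};\,Y>n\big]\le\tfrac12e^{-ng/2}.
$$
These probabilities sum to at most $1/g$. Jensen's inequality gives $g=\int_0^x\frac{u\,du}{1+u}\ge\frac{x^2/2}{1+2x/3}$, so $1/g\le2/x^2+4/(3x)$. ∎

### B.4 Proof of Lemma 7

In this proof and the next, we drop the subscripts $(1,n)$ and put $W=(y-\hat\mu)/\hat\sigma$. On $\{V>0\}$ we have $V\le W$.

Let $a_1=\mu_1-\sigma_1/2$ and $\rho=2(y-a_1)_+/\sigma_1$. We claim that, for any threshold $y<\mu_1$,
$$
\mathbb P\big(W>0,\ \phi(W)>r\big)=\tfrac12\rho^nr^{-(n-1)}\qquad(r\ge1). \tag{7}
$$
Both sides vanish if $y\le a_1$, so assume $y>a_1$.

The event $W>0$ says that the reward farthest from $y$ lies to its left. This forces all rewards into $[a_1,2y-a_1]$, an event of probability $\rho^n$. Given that event, the rewards are independent and uniform on an interval centred at $y$. The farthest one, call it $x$, then lies to the left with probability $\frac12$.

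Given $x<y$, the other $n-1$ rewards are independent and uniform on $[x,2y-x]$. Since $\phi(W)=2(y-x)/\hat\sigma$, we have $\phi(W)>r$ exactly when they all fall in the leftmost fraction $1/r$ of this interval. This proves (7).

On $\{V>0\}$, equation (3) gives $1/p=2\phi(V)^m$. On the same event $\phi(V)\le L_n$, where $L_n=\infty$ for TS and $L_n=1+n\sigma_1$ for TS-T, because $y-\hat\mu\le\sigma_1/2$. Integrating the tail (7) yields
$$
h_n\le\rho^n\left(1+m\int_1^{L_n}r^{k-2}\,dr\right),\qquad\rho=\left(1-\frac{3\epsilon}{\sigma_1}\right)_+. \tag{8}
$$

If $k<1$, the bracket is at most $(n-1)/(1-k)$ under either policy. Hence
$$
H\le\frac{\rho^2}{(1-k)(1-\rho)^2}\le\frac{\sigma_1^2}{9(1-k)\epsilon^2}.
$$

For TS-T with $k\ge1$, put $\alpha=3\epsilon/\sigma_1$. Then $\rho\le e^{-\alpha}$, and $\sum_nn^qe^{-\alpha n}=O(\alpha^{-q-1})$ for $q\ge0$.

- If $k=1$, the integral is $\log(1+n\sigma_1)\le\log(1+\sigma_1/\alpha)+\alpha n$. Thus $H=O(\alpha^{-2}\log(\sigma_1/\alpha))$.
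- If $k>1$, the integral is at most $(1+n\sigma_1)^{k-1}/(k-1)$. Thus $H=O(\sigma_1^{k-1}\alpha^{-k-1})$. ∎

### B.5 Proof of Lemma 8

Let $\mathbb Q$ be the law under which the $n$ rewards are independent $\mathcal N(y,\sigma_1^2)$ variables. By Student's theorem, $\sqrt{n-1}\,W$ has the $t$ distribution with $n-1$ degrees of freedom under $\mathbb Q$. Equivalently, $W$ has density $f_{n-1}$.

Put $D=y-\hat\mu$, $\alpha=\epsilon^2/\sigma_1^2$ and $\lambda=\sqrt n\,\epsilon/\sigma_1^2$. On $\{V>0\}$, truncation gives $D=\bar\sigma V\ge V/\sqrt n$. Therefore
$$
\frac{d\mathbb P}{d\mathbb Q}=\exp\!\left(-\frac{n\big((D+3\epsilon/2)^2-D^2\big)}{2\sigma_1^2}\right)\le e^{-\alpha n-\lambda V}. \tag{9}
$$

The factor $e^{-\lambda V}$ absorbs any fixed power of $\phi(V)$. Take $\gamma=0$ if $k<1$ and $\gamma=k$ otherwise, so that $0\le\gamma\le m$ and $k-\gamma<1$. For $\gamma>0$ we have $\phi(V)\le1+V\le(1+\gamma/\lambda)e^{\lambda V/\gamma}$. In both cases, (3) and $V\le W$ give
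$$
\frac1p\le\frac m{c_m}\phi(V)^m\le\frac m{c_m}\left(1+\frac\gamma\lambda\right)^\gamma e^{\lambda V}\phi(W)^{m-\gamma}\qquad\text{on }\{V>0\}.
$$
Multiplying by (9) and taking the $\mathbb Q$-expectation, we obtain
$$
h_n\le e^{-\alpha n}\left(1+\frac\gamma\lambda\right)^\gamma\frac{m\,c_{n-1}}{c_m}\int_0^\infty\phi(w)^{k-\gamma-2}\,dw.
$$

The integral is finite and depends only on $k$. Also $c_m=\Gamma(\frac{m+1}2)/(\sqrt\pi\,\Gamma(\frac m2))\sim\sqrt{m/(2\pi)}$. So $h_n\le A_k\,ne^{-\alpha n}(1+\gamma/\lambda)^\gamma$ for a constant $A_k$. Finally,
$$
n\left(1+\frac\gamma\lambda\right)^\gamma\le2\left(n+\frac{\gamma^2\sigma_1^2}{\alpha}\right)\left(1+\frac{\gamma\sigma_1^2}\epsilon\right)^{(\gamma-2)_+}.
$$
Using $\sum_{n\ge1}ne^{-\alpha n}\le\alpha^{-2}$ and $\sum_{n\ge1}e^{-\alpha n}\le\alpha^{-1}$, we conclude that
$$
H\le2A_k(1+\gamma^2\sigma_1^2)\left(\frac{\sigma_1}\epsilon\right)^4\left(1+\frac{\gamma\sigma_1^2}\epsilon\right)^{(\gamma-2)_+}.\qquad∎
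$$

## C Proof of the Suboptimality of TS

*Proof of Theorem 2.* Here $n_0=2$, and $m=k$ when $n=2$. For each arm and sample size, generate the sequence of posterior draws in advance.

Fix an integer $q\ge1$. By (3) and (7) with $r=q^{1/k}$,
$$
\mathbb P\!\left(p_{1,2}<\frac1{2q}\right)=\tfrac12\rho^2q^{-1/k}.
$$
On this event, the first $q$ draws of arm 1 at sample size 2 are all below $y$ with conditional probability at least $\frac12$.

Independently, with probability at least $\frac12$, the first draw of arm 2 at every sample size $n\ge2$ is at least $y$. This is certain if arm 2 is known. Otherwise $V_{2,n}\le-\frac12$, so by (3) the failure probabilities sum to at most $\sum_{n\ge2}2^{-m-1}\le\frac12$.

When these events all occur, arm 2 is played in rounds $5,\dots,q+4$. Thus $\mathbb P(j(q+4)=2)\ge\rho^2q^{-1/k}/8$. Summing over $q$ proves the theorem. ∎

## D Additional Discussion of the Constants

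This appendix reconciles our statements with those printed in LCS. Theorems 1–4 do not depend on it.

### D.1 Uniform TS-T with $k<1$

Theorem 4 of LCS states the bound
$$
\sum_{i=2}^K\Delta_i\left(\frac{\log T}{d_i}+\frac{2\sigma_i}\epsilon+\frac1{\sigma_i}+\max\left(\tfrac72,\tfrac92-\lceil k\rceil\right)\right)
+\Delta_{\max}\left(1+\frac{9\sigma_1}\epsilon+\beta\,\frac{\sigma_1^2}{\epsilon^2}\big(2e^{2\epsilon/\sigma_1}-1\big)\right) \tag{10}
$$
with $\beta=3/16$ for every $k<1$.

*No $\beta$ independent of $k$ is valid.* Take two arms with $\mu_1=\frac12$, $\sigma_1=1$ and $\mu_2=\frac14$, and let $\epsilon=\frac1{16}$. Multiply the rewards and $\epsilon$ by $c$, which is equivalent to using the floor $1/(cn)$.

Fix $T$, and let $c\to\infty$ and $k\uparrow1$. Given the rewards, the finitely many sampling densities converge pointwise, hence in total variation, to those of TS with $k=1$. So (10) would imply that this policy satisfies $\mathbb E N_2(T+1)\le\log T/d_2+A$, with $A$ independent of $T$. Since $d_2\to\infty$ as $\sigma_2\to0$, this contradicts Theorem 2 with $y=\frac18$.

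*The bound holds with $\beta=1/(9(1-k))$.* This value is below $3/16$ when $k\le0$. We only have to remove the term $1/\sigma_1$ from Theorem 3.

Delete the scale condition from the events $\mathcal E_{i,n}$, so that $b_i\le\sigma_i/\epsilon$. Use $\bar\sigma_{i,n}\le\max(\sigma_i,1/n)$ in its place, and increase $\ell_i$ by $1/(4\sigma_i)$.

In class 3, concavity gives $\log\phi(V_{i,n})\ge d_i\min(1,n\sigma_i)$. Since $n\ge m\ge\log T/d_i+1/(4\sigma_i)$, the AM–GM inequality gives $m\min(1,n\sigma_i)\ge\log T/d_i$. The bound for this class is therefore unchanged.

In (6), the floor adds at most
$$
\sum_{q\ge1}(1+2\epsilon q)^{-q}\le\sum_{q\ge1}\frac1{1+2\epsilon q^2}\le\frac\pi{\sqrt{8\epsilon}}\le\sqrt{\frac3\epsilon}\le\frac{\sigma_i}\epsilon+\frac3{4\sigma_i}
$$
for any $i$. Charging this to an arm with $\Delta_i=\Delta_{\max}$ proves (10).

### D.2 Uniform TS-T with $k=1$

LCS state the remainder $O(\sigma_1^2\log(\sigma_1)/\epsilon^2)$. Their proof sums $n\log(n\sigma_1)e^{-2\epsilon n/\sigma_1}$ over $n$, and this sum has the order given in Theorem 3. We now show that, for a fixed instance, the remainder can be reduced to $O(\epsilon^{-1}\log(1/\epsilon))$. In this subsection, constants may depend on the instance.

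By (3) and (7), $\mathbb P(V_{1,n}>0,\ p_{1,n}<u)\le\rho^nu$ for $u\in(0,1]$. For any $J>0$, (5) and Jensen's inequality therefore give
$$
\mathbb E\big[\min(J,B_n);\,V_{1,n}>0\big]\le\rho^n\int_0^J\frac{dz}{1+z}=\rho^n\log(1+J). \tag{11}
$$

Run the proof of Lemma 5 once with a fixed admissible $\epsilon_0$. It bounds the total number of suboptimal plays by $J+R$, where $J=O(1+\log T)$ is deterministic, $R\ge0$ and $\mathbb E R=O(1)$. Hence, for any $\epsilon$,
$$
\sum_nB_n\le\sum_n\min(J,B_n)+R.
$$
Combining this with (6) and (11) gives
$$
\mathbb E[\mathrm{Reg}(T)]\le\sum_{i=2}^K\frac{\Delta_i\log T}{d_i(\epsilon)}+\frac A\epsilon\log(2+\log T).
$$

Apply this bound at $\epsilon/2$. The derivative of $1/d_i(\epsilon)$ is bounded below by a positive constant, so the first term decreases by at least $c\epsilon\log T$. To bound the second term, use $\log z\le\theta z+\log(1/\theta)$ with $z=2+\log T$ and $\theta=c\epsilon^2/(2A)$. The result is
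$$
\mathbb E[\mathrm{Reg}(T)]\le\sum_{i=2}^K\frac{\Delta_i\log T}{d_i(\epsilon)}+O\!\left(\frac1\epsilon\log\frac1\epsilon\right),
$$
uniformly in $T$.

### D.3 The Coefficient of the Lower Bound

Inequality (11) also holds for TS with $k=1$. If arm 2 is known, take $y=\mu_2$ and $J=T$. Together with (6), this gives
$$
\mathbb E N_2(T+1)\le\frac{\rho^2}{1-\rho}\log(1+T)+O(1)\qquad(T\to\infty).
$$
When the arms share their left endpoint, $\rho=\sigma_2/\sigma_1$, and this coefficient vanishes as $\sigma_2\to0$. The independence from $\sigma_2$ in Theorem 2 of LCS must therefore be read with $\mu_2$ held fixed, as in our Theorem 2.
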